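# A short proof of the minimax exact constant in sup-norm for regression with random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bertin (2004) found the exact asymptotics of the sup-norm minimax risk for Gaussian regression with random design, over Hölder classes of order $0<\beta\le1$. We give a short and elementary proof of her theorem, for the same estimator and the same loss functions. Both bounds follow from one Gaussian integral and one inequality for Laplace transforms. No smoothness of the design density is needed.

**Key Words:** nonparametric regression, random design, exact constant, uniform norm, optimal recovery.

**AMS subject classification:** 62G08, 62G20

## 1 Introduction

Suppose that one observes the pairs $(X_i,Y_i)$, where

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Each $X_i$ has density $\mu$ on $[0,1]$, each $\xi_i$ has law $\mathcal N(0,\sigma^2)$ with $\sigma>0$ known, and these $2n$ variables are independent. We take $\mu$ continuous, with minimum $\mu_0>0$. Given $0<\beta\le1$ and $L,Q>0$, the unknown function ranges over

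$$\Sigma_Q(\beta,L)=\left\{f:\ |f(y)-f(y')|\le L|y-y'|^\beta\ \text{ for all } y,y'\in\mathbb R,\quad \|f\|_\infty\le Q\right\},$$

where $\|\cdot\|_\infty$ is the sup-norm on $[0,1]$.

Let $w$ be continuous and non-decreasing on $[0,\infty)$, with $w(0)=0$ and $w(u)\le W_0(1+u^\gamma)$ for some $W_0,\gamma>0$. The quality of an estimator $\theta_n$ is measured by

$$R_n(\theta_n)=\sup_{f\in\Sigma_Q(\beta,L)}\mathbb E_f\,w\left(\psi_n^{-1}\|\theta_n-f\|_\infty\right),\qquad \psi_n=\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+1}},$$

where $\mathbb E_f$ refers to the law $\mathbb P_f$ of the observations. The question is to find the limit of $\inf_{\theta_n}R_n(\theta_n)$ and an estimator that attains it.

For the equidistant design, Korostelev (1993) gave the answer by means of the kernel

$$K(y)=\frac{\beta+1}{2\beta}\left(1-|y|^\beta\right)_+ . \tag{2}$$

Donoho (1994) explained this kernel through optimal recovery and treated all $\beta>0$ in Gaussian white noise. Korostelev and Nussbaum (1999) dealt with density estimation. Model (1) was solved by Bertin (2004), for Hölder continuous $\mu$. With another estimator, Gaïffas (2007) then covered all $\beta>0$ and obtained a rate that depends on the local value of $\mu$.

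In both of these last papers, the upper bound is proved on an event where the empirical means of the kernel and of its square are uniformly close to their limits. The error is cut into a bias, a fluctuation due to the design and a Gaussian term, and each is estimated separately. For the lower bound, Bertin introduces a second event of this kind, reduces to sufficient statistics and solves a Bayes problem.

The proof below needs none of these uniform approximations. The Hölder condition bounds the error, for every sample, by the exact target value plus a remainder that does not depend on $f$. One exponential moment controls this remainder, and it covers the boundary and unbounded losses at the same time. The design enters through a Laplace transform, taken at a negative argument for the upper bound and at a positive one for the lower bound. Section 2 contains the statement and Section 3 the proofs, which use no result from the papers cited.

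## 2 The main result and the estimator

We first recall Bertin's estimator. With $[\cdot]$ denoting the integer part, put

$$C_0'=\left(\sigma^{2\beta}L\left(\frac{\beta+1}{2\beta^2\mu_0}\right)^\beta\right)^{\frac1{2\beta+1}},\quad h=\left(\frac{C_0'\psi_n}{L}\right)^{\frac1\beta},\quad \delta_n=\frac1{\log n},\quad m=\left[\delta_nn\psi_n^{1/\beta}+1\right].$$

Let $K_x$ stand for $K$ if $x\in[h,1-h]$, for $2KI_{[0,1]}$ if $x<h$, and for $2KI_{[-1,0]}$ if $x>1-h$, where $I_A$ is the indicator of $A$. At the points $x$ of the grid $G=\{km/n:\ 1\le k\le[n/m]\}$, set

$$\theta_n^*(x)=\frac{\frac1{nh}\sum_{i=1}^nK_x\left(\frac{X_i-x}{h}\right)Y_i}{\max\left(\frac1{nh}\sum_{i=1}^nK_x\left(\frac{X_i-x}{h}\right),\ \delta_n\right)}. \tag{3}$$

Extend $\theta_n^*$ continuously to $[0,1]$, linearly between consecutive grid points and by constants beyond the two extreme ones.

**Theorem 1** (Bertin, 2004). *Under the assumptions of Section 1,*

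$$\lim_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)=\lim_{n\to\infty}R_n(\theta_n^*)=w(C_0').$$

As $w$ is continuous, the theorem follows from the two inequalities

$$\limsup_{n\to\infty}R_n(\theta_n^*)\le w(C_0'), \tag{4}$$

$$\liminf_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)\ge w(qC_0')\qquad\text{for all }0<q<1. \tag{5}$$

They are established in Subsections 3.1 and 3.2.

**Remarks:**

(i) The Hölder estimate behind (7) below is a sample version of the optimal recovery argument of Donoho (1994). For $\beta=1$, the worst-case bias on an arbitrary design is computed in this way by Armstrong and Kolesár (2018), who build on Sacks and Ylvisaker (1978). The variable $T$ below is an offset maximum, of the kind used by Liang, Rakhlin and Sridharan (2015) for the square loss. Gaïffas (2007) also exploits the fact that only $O(\log n)$ grid points lie near the boundary.

(ii) The family of signed bumps in Subsection 3.2 comes from Korostelev (1993) and Bertin (2004). Inequality (11) expresses the classical optimality of the maximum likelihood rule, and Bertin's Bayes problem leads to the same product. The simplification is that this product is obtained in one step and then integrated directly over the design.

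(iii) Theorem 1 holds for every density $\mu$ with essential infimum $\mu_0>0$. Continuity serves only to choose the points in (10), and the remark in Subsection 3.2.1 does without it.

## 3 Proofs

We may assume that $\sigma=1$. Indeed, if $Y_i,f,L,Q$ are divided by $\sigma$ and $w$ is replaced by $w(\sigma\,\cdot)$, then $C_0'$ and $\theta_n^*$ are divided by $\sigma$, while $h$, $G$ and the risks are unchanged. Write

$$\kappa=\frac1{2\beta+1},\qquad a=C_0'\psi_n=Lh^\beta .$$

Then $h\asymp(\log n/n)^\kappa$ and $n^{a^2}\to1$. We always take $n$ large, so that in particular $h\le1/2$, $a\le\min(1/2,Q)$ and $\delta_n\le\mu_0/4$.

For $x\in[h,1-h]$, consider the bump

$$g_x(y)=\left(a-L|y-x|^\beta\right)_+ .$$

For $0\le x<h$, keep only its part on $y\ge x$, and for $1-h<x\le1$, only its part on $y\le x$. In all cases $g_x$ is supported in $[0,1]$, and $h^{-1}K_x((y-x)/h)=g_x(y)/\int g_x$. Define

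$$S_x=\sum_{i=1}^ng_x(X_i),\qquad V_x=\sum_{i=1}^ng_x^2(X_i),\qquad Z_x=\sum_{i=1}^ng_x(X_i)\xi_i,\qquad b_x=n\int g_x .$$

These quantities do not involve $f$, and we write $\mathbb P$ and $\mathbb E$ for the law of the $(X_i,\xi_i)$ and its expectation.

The definition of $C_0'$ amounts to $na^2h=\frac{\beta+1}{2\beta^2\mu_0}\log n$. Moreover $\int_0^1(1-y^\beta)\,dy=\frac{\beta}{\beta+1}$ and $\int_0^1(1-y^\beta)^2\,dy=\frac{2\beta^2\kappa}{\beta+1}$. Hence, with $c=1/(2\beta\mu_0)$,

$$ab_x\ge c\log n\quad\text{for }x\in[0,1],\qquad\quad \frac{n\mu_0}{2}\int g_x^2=\kappa\log n\quad\text{for }x\in[h,1-h]. \tag{6}$$

Finally, let $\rho_x=\int g_x^2\mu\,\big/\left(\mu_0\int g_x^2\right)$. This is an average of $\mu/\mu_0$ over the support of $g_x$, so $\rho_x\ge1$. The following lemma is proved in Subsection 3.3.

**Lemma 1.** *Let $X=(X_1,\dots,X_n)$ and let $\Phi$ be the standard normal distribution function.*

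*(i) For $x\in[0,1]$ and $q>0$, we have $\mathbb E\big[e^{q|Z_x|-q^2V_x/2}\mid X\big]=2\Phi(q\sqrt{V_x})$.*

*(ii) For $x\in[h,1-h]$ and $|\lambda|\le1$, we have $\mathbb E\,e^{\lambda V_x/2}\le n^{(\lambda+a^2)\kappa\rho_x}$.*

*(iii) For $x\in[0,1]$, we have $\mathbb E\,e^{-S_x}\le e^{-\mu_0b_x/2}$.*

### 3.1 Proof of inequality (4)

Let $f\in\Sigma_Q(\beta,L)$, $x\in G$ and $D_x=\max(S_x,\delta_nb_x)$. Formula (3) reads $\theta_n^*(x)=D_x^{-1}\sum_ig_x(X_i)Y_i$, so that

$$D_x\big(\theta_n^*(x)-f(x)\big)=\sum_{i=1}^ng_x(X_i)\big(f(X_i)-f(x)\big)+Z_x-(D_x-S_x)f(x).$$

Wherever $g_x(y)>0$, we have $|f(y)-f(x)|\le L|y-x|^\beta=a-g_x(y)$. The sum on the right is therefore at most $aS_x-V_x$ in absolute value. This gives the basic inequality

$$|\theta_n^*(x)-f(x)|\le a+\frac{T}{D_x}+Q\,I_{\{S_x<\delta_nb_x\}},\qquad\text{where }\ T=\max_{x'\in G}\big(|Z_{x'}|-V_{x'}\big)_+ . \tag{7}$$

The first term is exactly $C_0'\psi_n$. It remains to see that $T$ is small and that the $S_x$ are large.

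The mesh of $G$ is $m/n\asymp h/\log n$. Thus $G$ has $O(n^\kappa\log n)$ points, of which $O(\log n)$ lie outside $[h,1-h]$. For these we use $e^{-V_x/2}\le1$. For the others, Lemma 1(ii) gives $\mathbb E\,e^{-V_x/2}\le n^{-(1-a^2)\kappa}\le2n^{-\kappa}$. By Lemma 1(i) with $q=1$,

$$\mathbb E\,e^T\le1+\sum_{x\in G}\mathbb E\,e^{|Z_x|-V_x}\le1+2\sum_{x\in G}\mathbb E\,e^{-V_x/2}=O(\log n). \tag{8}$$

Next, let $B$ be the event that $S_x<\mu_0b_x/4$ for some $x\in G$. Markov's inequality, Lemma 1(iii) and (6) give

$$\mathbb P(B)\le\sum_{x\in G}e^{-\mu_0b_x/4}\le n^{1-c\mu_0/(4a)}. \tag{9}$$

Since $a\to0$, this decreases faster than any power of $n$.

By (6), we always have $aD_x\ge c$. Outside $B$ we have $aD_x\ge(c\mu_0/4)\log n$, and the indicator in (7) vanishes. Also, for $y\in[0,1]$, the value $\theta_n^*(y)$ is a convex combination of values at grid points within distance $m/n$ of $y$. Passing from $G$ to $[0,1]$ thus adds at most $L(m/n)^\beta$ to the error. Altogether, for all $f\in\Sigma_Q(\beta,L)$,

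$$\|\theta_n^*-f\|_\infty\le a(1+\eta_n),\qquad \eta_n=\left(\frac{m}{nh}\right)^\beta+\frac{4T}{c\mu_0\log n}+\left(\frac Tc+\frac Qa\right)I_B .$$

Each of the three terms of $\eta_n$ tends to $0$ in $L^p$, for every $p>1$. The first is $O(\delta_n^\beta)$. For the second, (8) gives $\mathbb E\,T^p=O(\log n)$. For the third, apply the Cauchy–Schwarz inequality and (9), noting that $\mathbb E(T/c+Q/a)^{2p}$ grows at most like a power of $n$.

It follows that $w(C_0'(1+\eta_n))$ tends to $w(C_0')$ in probability. It is also bounded in $L^2$, by the polynomial bound on $w$, hence uniformly integrable. As $w$ is non-decreasing and $\eta_n$ does not depend on $f$,

$$R_n(\theta_n^*)\le\mathbb E\,w\big(C_0'(1+\eta_n)\big)\longrightarrow w(C_0').\qquad\square$$

### 3.2 Proof of inequality (5)

#### 3.2.1 Preliminaries

Fix $0<q<r<1$ and let $d=(2+2^{1/\beta})h$. By continuity, $q\mu\le r\mu_0$ on some interval $J\subset[0,1]$ of positive length $|J|$. Place $M=[|J|/d]$ consecutive intervals of length $d$ in $J$. Their midpoints $t_1,\dots,t_M$ lie in $[h,1-h]$ and satisfy

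$$M\asymp(n/\log n)^\kappa,\qquad |t_j-t_k|\ge d\ \ (j\ne k),\qquad q\rho_{t_j}\le r . \tag{10}$$

We abbreviate $g_{t_j},V_{t_j},Z_{t_j}$ to $g_j,V_j,Z_j$ and set

$$f_\omega=q\sum_{j=1}^M\omega_jg_j,\qquad\omega\in\{-1,1\}^M .$$

These functions belong to $\Sigma_Q(\beta,L)$. Indeed, the supports of the $g_j$ are at least $2^{1/\beta}h$ apart, so $|f_\omega|\le a\le Q$. If $|y-y'|\ge2^{1/\beta}h$, then $|f_\omega(y)-f_\omega(y')|\le2a\le L|y-y'|^\beta$. Otherwise at most one support meets $\{y,y'\}$, and $|g_j(y)-g_j(y')|\le L|y-y'|^\beta$ by the subadditivity of $u\mapsto u^\beta$.

*Remark:* Points satisfying (10) also exist if $\mu$ is only measurable, with essential infimum $\mu_0>0$. By Lebesgue's differentiation theorem, $\rho_x\to\mu(x)/\mu_0$ for almost every $x$. By Fatou's lemma, the sets $E_n=\{x\in[h,1-h]:q\rho_x\le r\}$ then satisfy $\liminf|E_n|\ge|\{x\in[0,1]:q\mu(x)<r\mu_0\}|>0$. Take a maximal $d$-separated subset of $E_n$, which has at least $|E_n|/(2d)$ points.

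#### 3.2.2 Proof of the inequality

Given an estimator $\theta_n$, let $A_\omega$ be the event that $\omega_j\theta_n(t_j)>0$ for all $j$. Since $f_\omega(t_j)=qa\omega_j$, we have $\|\theta_n-f_\omega\|_\infty\ge qa$ outside $A_\omega$. Hence

$$R_n(\theta_n)\ge w(qC_0')\Big(1-\min_\omega\mathbb P_{f_\omega}(A_\omega)\Big),$$

and it suffices to show that the minimum tends to $0$ uniformly in $\theta_n$.

When $f=0$ we have $Y_i=\xi_i$, so we identify $\mathbb P_0$ with $\mathbb P$. Because the $g_j$ have disjoint supports, the $Z_j$ are independent given $X$, and

$$\frac{d\mathbb P_{f_\omega}}{d\mathbb P_0}=\prod_{j=1}^Me^{q\omega_jZ_j-q^2V_j/2}\le\prod_{j=1}^Me^{q|Z_j|-q^2V_j/2}.$$

The last product does not depend on $\omega$, and the $2^M$ events $A_\omega$ are disjoint. With $\varepsilon_j=1-\Phi(q\sqrt{V_j})$, Lemma 1(i) therefore gives

$$\min_\omega\mathbb P_{f_\omega}(A_\omega)\le2^{-M}\sum_\omega\mathbb P_{f_\omega}(A_\omega)\le2^{-M}\,\mathbb E\prod_{j=1}^Me^{q|Z_j|-q^2V_j/2}=\mathbb E\prod_{j=1}^M(1-\varepsilon_j). \tag{11}$$

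The $\varepsilon_j$ are dependent, but we can bound the product by a sum. Using $e^{-u}\le1/u$ and the inequality between the harmonic and arithmetic means,

$$\prod_j(1-\varepsilon_j)\le e^{-\sum_j\varepsilon_j}\le\frac1{\sum_j\varepsilon_j}\le\frac1{M^2}\sum_j\frac1{\varepsilon_j}.$$

For $s\ge0$, integrating the normal density over $[qs,qs+1]$ gives $1-\Phi(qs)\ge(2\pi)^{-1/2}e^{-(qs+1)^2/2}$. By convexity, $(qs+1)^2\le qs^2+1/(1-q)$. Thus $1/\varepsilon_j\le C_qe^{qV_j/2}$, where $C_q$ depends only on $q$. By Lemma 1(ii) and (10), $\mathbb E\,e^{qV_j/2}\le n^{(q+a^2)\kappa r/q}\le2n^{r\kappa}$. We conclude that

$$\min_\omega\mathbb P_{f_\omega}(A_\omega)\le\frac{2C_q\,n^{r\kappa}}{M}=O\left(n^{-(1-r)\kappa}(\log n)^\kappa\right).$$

This bound does not depend on $\theta_n$ and tends to $0$. $\square$

### 3.3 Proof of Lemma 1

Given $X$, the variable $Z_x$ has the law of $\sqrt{V_x}\,N$, with $N$ standard normal. For $s\ge0$,

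$$\mathbb E\,e^{s|N|-s^2/2}=\frac2{\sqrt{2\pi}}\int_0^\infty e^{-(u-s)^2/2}\,du=2\Phi(s).$$

Taking $s=q\sqrt{V_x}$ proves (i).

If $v$ is a measurable function with $|v|\le1$, then $e^v\le1+v+v^2$, and so

$$\mathbb E\exp\Big(\sum_{i=1}^nv(X_i)\Big)=\Big(\int e^v\mu\Big)^n\le\exp\Big(n\int(v+v^2)\mu\Big).$$

Recall that $0\le g_x\le a\le1/2$. For (ii), take $v=\lambda g_x^2/2$. Then $v+v^2\le(\lambda+a^2)g_x^2/2$, and $\frac n2\int g_x^2\mu=\kappa\rho_x\log n$ by (6). For (iii), take $v=-g_x$. Then $v+v^2\le-g_x/2$, and $n\int g_x\mu\ge\mu_0b_x$. $\square$

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86(2):655–683. arXiv:1511.06028.

Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference*, 123(2):225–242.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99(2):145–170.

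Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77(8):782–794. Our comparisons refer to the version arXiv:math/0509634.

Korostelev, A. (1993). An asymptotically minimax regression estimator in the uniform norm up to a constant. *Theory Probab. Appl.*, 38(4).

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 5(6):1099–1118.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, pages 1260–1285.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.*, 6(5):1122–1137.
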